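# Exact Long-Run Inference in Event-Driven Continuous Time Bayesian Networks Is Undecidable with Three Event Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An event-driven continuous time Bayesian network (ECTBN) lets the transition rates of state variables depend on which events occurred in recent time windows. We prove that no algorithm can decide whether a long-run probability of a given ECTBN equals 1/2. Three independent Poisson event streams with unit rates and unit windows suffice. They drive one state variable, whose finite domain is part of the input, and its binary child. All transition rates are positive and rational, and there is no controller. It is likewise undecidable whether withdrawing an event has any long-run effect on an outcome. The obstacle concerns exact answers: in this class approximation is always possible, and exact comparison is decidable with one event label. We also deduce that quantitative reachability is undecidable for stochastic timed automata with three clocks and no players.

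## Introduction

Decisions about a dynamic system often turn on where it settles. For a continuous time Bayesian network (CTBN) (Nodelman, Shelton, and Koller 2002), this is a question of linear algebra. With rational rates, the long-run probabilities are rational and can be computed exactly.

Bhattacharjya et al. (2020) introduced ECTBNs for systems that also respond to external events. They argued that dependence on event times takes the model fundamentally beyond CTBNs, and they proposed using learned models to guide decisions. Their application areas suggest questions such as these:

- *Health*: does exercise change the fraction of time that a patient has high blood sugar?
- *Finance*: under recurring shocks, is one market regime more common than another?
- *Social services*: does offering a class raise the long-run probability of employment?

These questions appear benign. With positive transition rates, the system forgets its past exponentially fast. The state variables cannot influence the events or reset their windows. We show that exact answers are nevertheless beyond the reach of any general algorithm.

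**Contributions.** (1) We prove that exact long-run inference is undecidable for ECTBNs with three independent Poisson labels, unit windows and positive rational transition rates, when finite state domains of any size are allowed. (2) We deduce that, for the same networks, the existence of a long-run intervention effect is undecidable, and that a nonzero effect has no computable lower bound. (3) We obtain undecidability of quantitative reachability for stochastic timed automata with three clocks. The multi-clock problem was listed as open by Akshay et al. (2016).

## Related Work

The windows of an ECTBN come from proximal graphical event models (Bhattacharjya, Subramanian, and Gao 2018). Inference in CTBNs is NP-hard (Sturlaugson and Sheppard 2014). Undecidability in probabilistic planning (Madani, Hanks, and Condon 2003) involves a search over policies, whereas our question concerns one number attached to one process. Baeumer and Kresin (2026) prove that the existence of a stationary law is undecidable for signed Hawkes processes of unrestricted dimension. In our setting the limit always exists.

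The closest work is in verification. The probability that a continuous time Markov chain is accepted by a deterministic timed automaton reduces to linear equations for one clock (Donatelli, Haddad, and Sproston 2009; Chen et al. 2011). It can be approximated for any number of clocks (Fu 2013). For stochastic timed games, quantitative reachability is undecidable with two players and three clocks (Bouyer and Forejt 2009), and with one player and four clocks (Akshay et al. 2016). Those reductions need a player who chooses exact delays. Our reduction has no player, and the clocks are reset by independent Poisson processes.

We use several classical tools:

- closure properties of bilinear systems (Fliess 1981);
- conversion of signed weights to probabilities, in the spirit of Turakainen (1969);
- the integral operator view of timed automata (Asarin, Basset, and Degorre 2015);
- Rodrigues' formula (Szegő 1975);
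- arithmetic by transfers between two counters (Minsky 1967).

The new ingredients are exact cancellation identities. They turn a Poisson window into a clock, three clocks into two registers, and two registers into counters.

## ECTBNs: Model Description and Inference

### Notation

We write $u_+=\max(u,0)$. Time starts at 0 with no earlier events. The norm $\|A\|$ of a matrix is its largest absolute row sum. For a finite table of matrices, we take the maximum over the table.

### Formulation

We use the following subclass of the proximal model of Bhattacharjya et al. (2020).

**Definition 1.** *A Poisson ECTBN has:*

- *finitely many event labels, which occur as independent Poisson processes with constant nonnegative rates;*
- *finitely many state variables with finite domains, and an initial distribution;*
- *transition rates for each state variable $X$. At time $t$, these depend on the current values of its state parents and on whether each event parent $E$ occurred in $[t-w_{E,X},t)$.*

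**Assumption 2.** *All rates, windows and initial probabilities are rational. Every transition between distinct values of a state variable has positive rate under every parental condition.*

For a state variable $Y$, let $\pi(Y=y)=\lim_{t\to\infty}P(Y_t=y)$. *Exact long-run inference* is the problem of comparing this number with a given rational. The following baseline uses standard methods. Deferred proofs are in Appendix A.

**Proposition 3.** *For Poisson ECTBNs under Assumption 2, $\pi(Y=y)$ exists and can be approximated to any prescribed accuracy. With at most one event label, exact long-run inference is decidable.*

## Undecidability of Long-Run Inference

From now on there are three labels $E_0,E_1,E_2$, each with rate 1 and window 1. Let $z_i(t)=1$ if $E_i$ did **not** occur in $[t-1,t)$, and let $z_i(t)=0$ otherwise. Put $z=(z_0,z_1,z_2)$.

For a table $A:\{0,1\}^3\to\mathbb Q^{d\times d}$, define $\Phi_A$ by
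$$\partial_t\Phi_A(r,t)=\Phi_A(r,t)A(z(t)),\qquad \Phi_A(r,r)=\mathrm{Id}.$$
Then $\|\Phi_A(r,t)\|\le e^{\|A\|(t-r)}$.

**Definition 4.** *A kernel is a random function*
$$H(r,t)=\alpha(z(r))\,\Phi_A(r,t)\,\beta(z(t)),\qquad r\le t,$$
*where $\alpha$ and $\beta$ are tables of rational row and column vectors. It is an $i$-clock if $\alpha,A,\beta$ depend only on $z_i$, and $\beta=0$ when $z_i=0$. Its profile is $\bar H(\tau)=\mathbb E H(0,\tau)$.*

**Lemma 5.** *(a) Let $r_1<\dots<r_{n+1}$, let $H_1,\dots,H_n$ be $i$-clocks, and let $\zeta$ be a bounded function of the occurrences of $E_i$ before $r_1$. Then*
$$\mathbb E\Big[\zeta z_i(r_1)\prod_{k=1}^n H_k(r_k,r_{k+1})\Big]=\mathbb E[\zeta z_i(r_1)]\prod_{k=1}^n\bar H_k(r_{k+1}-r_k).$$
*(b) There are $i$-clocks with profiles $1$, $(\tau-1)_+$ and $(1-\tau)_+$.*

So, in expectation, a Poisson label can be read and reset like a clock. We next describe the computation that three such clocks will perform.

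On polynomials, define $(If)(x)=\int_0^x f$, and let $Tf$ be the constant polynomial $f(1)$. Let $\mathcal A_r$ be the set of finite sums $\sum_{k\ge r}p_k(x)I^k$ with $p_k\in\mathbb Q[x]$. Integration by parts gives the operator identity $Ix=xI-I^2$. Hence $\mathcal A_r\mathcal A_{r'}\subseteq\mathcal A_{r+r'}$.

**Definition 6.** *A register program is a finite directed multigraph with distinct start and final nodes. Each edge carries a pair $(O,O')$ of operators. Each operator is designated either plain, and lies in $\mathcal A_4$, or a test, and lies in $T\mathcal A_4$. No edge leaves the final node, and every edge entering it carries two tests.*

*The value of a path with $n$ edges from start to final is the product of the constants $O_n\cdots O_1 1$ and $O'_n\cdots O'_1 1$. We write $\mathrm{val}_n$ for the sum of these values over all such paths.*

We reduce from FRACTRAN. An instance consists of a positive integer $\nu_0$ and a finite list of positive fractions $p_i/q_i$ in lowest terms. A step replaces the current integer $\nu$ by $\nu p_i/q_i$ for the first $i$ with $q_i\mid\nu$. The instance halts if there is no such $i$. Whether an instance halts is undecidable (Conway 1987).

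**Lemma 7.** *From a FRACTRAN instance one can compute a register program with $\mathrm{val}_n\ge0$ for all $n$, such that some $\mathrm{val}_n$ is positive if and only if the instance halts.*

The proof stores an integer as the number of vanishing moments of a polynomial.

**Lemma 8.** *From a register program one can compute a rational $s$ and a rational $d\times d$ table $A$, with $\|A\|\le s-2$, for which the following holds. There is $\theta>0$ such that for every $r\ge0$,*
$$\int_r^\infty e^{-s(t-r)}\,\mathbb E\,\Phi_A(r,t)_{1d}\,dt=C_r\sum_{n\ge1}\theta^n\,\mathrm{val}_n, \tag{1}$$
*where $C_r>0$ and the series converges absolutely. Moreover, $\Phi_A(r,t)_{1d}=0$ whenever $E_0$ never occurs.*

**Lemma 9.** *From a rational table $A$ and a rational $s\ge\|A\|+2$, one can compute a Poisson ECTBN that satisfies Assumption 2, has graph $\{E_0,E_1,E_2\}\to X\to Y$ with $Y$ binary, and has*
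$$\pi(Y=1)=\frac12+\frac14\int_1^\infty e^{-s(t-1)}\,\mathbb E\,\Phi_A(1,t)_{1d}\,dt.$$
*This identity remains valid if the rate of $E_0$ is set to zero.*

These lemmas give the main result.

**Theorem 10.** *Consider Poisson ECTBNs under Assumption 2 with graph $\{E_0,E_1,E_2\}\to X\to Y$, unit event rates, unit windows, binary $Y$, and an arbitrary finite domain for $X$. From a FRACTRAN instance one can compute such a network with*
$$\pi(Y=1)>\tfrac12\ \text{ if the instance halts},\qquad \pi(Y=1)=\tfrac12\ \text{ otherwise}.$$
*Both $\pi(Y=1)=\frac12$ and $\pi(Y=1)>\frac12$ are therefore undecidable for this class.*

*Proof.* Apply Lemmas 7, 8 and 9 in turn. The resulting network has
$$\pi(Y=1)-\tfrac12=\tfrac14C_1\sum_n\theta^n\mathrm{val}_n.$$
Every term is nonnegative, and some term is positive exactly when the instance halts. ∎

**Remark.** Every transition of $X$ is possible at every moment, so individual trajectories need not follow the computation. Incorrect computations cancel only after averaging over the events and over time.

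## Application to Interventions and Timed Automata

**Withdrawing an Event.** Let $\Delta$ be $\pi(Y=1)$ minus the same probability when the rate of $E_0$ is set to zero. This is the long-run effect of offering $E_0$.

**Corollary 11.** *For the class in Theorem 10, it is undecidable whether $\Delta=0$. No algorithm returns, for every network in the class, a rational $\varepsilon>0$ such that $\Delta=0$ or $|\Delta|\ge\varepsilon$.*

*Proof.* By the last statements of Lemmas 8 and 9, withdrawing $E_0$ from the constructed network gives probability exactly 1/2. So $\Delta>0$ if the instance halts, and $\Delta=0$ otherwise. Given such an $\varepsilon$, we could decide which case holds by using Proposition 3 to approximate $\Delta$ within $\varepsilon/3$. ∎

**Timed Automata.** We use the acceptance semantics of Chen et al. (2011) and the stochastic timed automata of Akshay et al. (2016).

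**Corollary 12.** *Given a finite continuous time Markov chain with rational parameters and a deterministic timed automaton with three clocks, it is undecidable whether the acceptance probability equals 1/2, or whether it exceeds 1/2. This holds even if guards compare clocks only with 1. The same is true of reachability probabilities in three-clock stochastic timed automata with exponential delays and no players.*

## Conclusions

Recency windows take exact long-run inference from linear algebra to an undecidable problem, already with three independent Poisson labels and positive transition rates. This gives a precise sense in which ECTBNs go beyond CTBNs. The result is a worst-case statement about exact comparison. It does not preclude structure learning, or comparison of long-run probabilities up to a tolerance. One Poisson label is decidable and three are not. We leave the case of two labels open.

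## Appendix A: Proofs

### Proof of Proposition 3

Given the events, the joint state is an inhomogeneous Markov chain. By positivity, it moves from any state to a fixed state in one time unit with probability at least a computable $\gamma>0$. Restarting it from that state at time $t-m$, for an integer $m$, therefore changes probabilities at time $t$ by at most $(1-\gamma)^m$. Once $t-m$ exceeds every window, the restarted probabilities, averaged over the events, do not depend on $t$. So the limit exists and has a computable convergence rate.

At a fixed rational time, expand the transition matrix in iterated integrals. The $n$th term is at most $(Ct)^n/n!$ for a computable $C$. Its expected integrand is a finite combination of probabilities that unions of intervals contain no events. This is an explicit Lipschitz function of the integration times, so the integral is computable.

With no events, the limit solves a rational linear system. Now suppose there is one label, of rate $\lambda>0$. Let $M(\tau)$ be the transition matrix over a gap of length $\tau$ between occurrences. The states at occurrences form a Markov chain with positive transition matrix $\bar M=\int_0^\infty\lambda e^{-\lambda\tau}M(\tau)\,d\tau$. Let $p$ be its stationary vector. In the long run, the time since the last occurrence is exponential and independent of the state at that occurrence. The limiting law is thus $p\bar M=p$.

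The rates are constant between consecutive windows. So the entries of $\bar M$ are computable finite sums $\sum a_ie^{b_i}$ with algebraic $a_i,b_i$, and the entries of $p$ are ratios of such sums. By the Lindemann–Weierstrass theorem, a sum with distinct $b_i$ vanishes only if every $a_i$ does. As in Aziz et al. (2000), this decides equality with a rational. Approximation then decides strict inequalities. ∎

### Proof of Lemma 5

(a) The factors preceding $H_n$ are determined by occurrences before $r_n$, and their product vanishes unless $z_i(r_n)=1$. On that event, deleting all occurrences before $r_n$ does not change $H_n(r_n,r_{n+1})$. After the deletion, this factor is independent of the past and has mean $\bar H_n(r_{n+1}-r_n)$. Induction on $n$ proves the claim.

(b) Direct sums show that $i$-clocks are closed under rational linear combinations. Tensor products show closure under multiplication by the deterministic kernel $t-r$. Two further operations preserve $i$-clocks:

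- The convolution $(H*H')(r,t)=\int_r^tH(r,u)H'(u,t)\,du$ has table $\begin{pmatrix}A&\beta\alpha'\\0&A'\end{pmatrix}$, row vector $(\alpha,0)$ and column vector $(0,\beta')$.
- The series $H+H*H+\cdots$ has table $A+\beta\alpha$ and vectors $\alpha,\beta$.

By (a), the profile of a convolution is the convolution of the profiles.

Profiles are continuous and grow at most exponentially. Let $\mathcal C$ be the set of their Laplace transforms, considered for large real $\sigma$. The operations above show that $\mathcal C$ is closed under rational linear combinations, differentiation, products, and $h\mapsto h/(1-h)$.

The clock $e^{t-r}z_i(t)$ has profile $e^{(\tau-1)_+}$. Hence $\mathcal C$ contains
$$K(\sigma)=\frac1\sigma+\frac{e^{-\sigma}}{\sigma(\sigma-1)}.$$
Applying $1+d/d\sigma$ to $\sigma(\sigma-1)K=\sigma-1+e^{-\sigma}$ gives
$$\sigma(\sigma-1)(K+K')+(2\sigma-1)K=\sigma.$$
Divide this identity and its derivative by $\sigma^2$. With $\omega=1/\sigma$, we obtain
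$$\begin{aligned}
\omega&=(K+K')+(K-K')\,\omega-K\,\omega^2,\\
\omega^2&=(K'+K'')+(2K+3K'-K'')\,\omega+(K-2K')\,\omega^2.
\end{aligned}$$
Regard this as a linear system in the two unknowns $\omega$ and $\omega^2$. Its determinant is $1-h$ for some $h\in\mathcal C$, and is nonzero for large $\sigma$. Cramer's rule gives $\omega=f/(1-h)$ with $f\in\mathcal C$. Thus $\omega=f+f\cdot h/(1-h)\in\mathcal C$, which gives the profile 1.

Next, $(K-\omega)-\omega(K-\omega)=e^{-\sigma}/\sigma^2$ lies in $\mathcal C$. This is the transform of $(\tau-1)_+$. Finally, $(1-\tau)_+=(\tau-1)_++1-\tau$. ∎

### Proof of Lemma 7

**Step 1: Polynomials that store integers.** Let $g=x(1-x)$. For integers $0\le j\le m$, put
$$F_{m,j}=\frac{d^j}{dx^j}\frac{g^m}{m!}.$$
If $j\ge1$, then $F_{m,j-1}$ vanishes at 0 and 1, so $IF_{m,j}=F_{m,j-1}$. For $k\ge0$ it follows that
$$\int_0^1I^kF_{m,j}\ \text{ is zero if }k<j\text{, and positive if }k\ge j. \tag{2}$$

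Write $F=F_{m,j}$. Leibniz's rule gives
$$F_{m+1,j+1}=g'F-2jIF,\qquad (m+1)F_{m+1,j}=gF+jg'IF-j(j-1)I^2F. \tag{3}$$
Apply $I$ to the first identity, use the operator identity $Ig'=(g'+2I)I$, and compare with the second. This gives
$$gF+(j-m-1)g'IF+(j-1)(2m-j+2)I^2F=0. \tag{4}$$

**Step 2: Elementary moves.** Fix $c=5\max_iq_i+5$, and write
$$\mu=m-cj,\qquad \hat F=jIF,\qquad \mathbf f_{m,j}=(F,\hat F)^{\mathsf T}.$$
Substituting $m=cj+\mu$ in (4) yields
$$(2c-1)\,jI\hat F=\big[-g+(1+\mu)(g'+2I)I\big]F+\big[(c-1)g'-(2\mu+3-2c)I\big]\hat F.$$
Together with $jIF=\hat F$, this says
$$jI\,\mathbf f_{m,j}=N(\mu)\,\mathbf f_{m,j}. \tag{5}$$
Here $N(\mu)$ is a $2\times2$ matrix over $\mathcal A_0$. It is affine in $\mu$ and has no other dependence on $m$ or $j$. We obtain three moves, each again depending on $m,j$ only through $\mu$.

- *Lowering.* Let $L_0=\begin{pmatrix}1&0\\-I&1\end{pmatrix}$ and $L=L_0I$. Then $L$ has entries in $\mathcal A_1$, and $L\mathbf f_{m,j}=\mathbf f_{m,j-1}$ for $j\ge1$.
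- *Guarded lowering.* Let $G(\mu)=L_0N(\mu)$. By (5), it sends $\mathbf f_{m,j}$ to $j\,\mathbf f_{m,j-1}$ for $j\ge1$, and to zero for $j=0$.
- *Raising.* By (3), the two components of $\mathbf f_{m+1,j+1}$ are
$$g'F-2\hat F\quad\text{and}\quad(g'+2I)(\hat F+IF)-2I\hat F-2jI\hat F.$$
Eliminating $jI\hat F$ by (5) gives a matrix $R(\mu)$ with $R(\mu)\mathbf f_{m,j}=\mathbf f_{m+1,j+1}$.

Both $G(\mu)$ and $R(\mu)$ have entries in $\mathcal A_0$ and are affine in $\mu$. Each move changes $\mu$ by a constant.

**Step 3: Filling and draining.** A *fill* consists of $c$ raisings followed by $c-1$ lowerings. It sends $\mathbf f_{c\ell,\ell}$ to $\mathbf f_{c(\ell+1),\ell+1}$. It starts at $\mu=0$, so it is a single matrix over $\mathcal A_{c-1}$, independent of $\ell$.

A matrix $B$ over $\mathcal A_r$ with $r\ge1$ factors as $B'I$, with $B'$ over $\mathcal A_{r-1}$. By (5),
$$\ell B\,\mathbf f_{c\ell,\ell}=B'N(0)\,\mathbf f_{c\ell,\ell}.$$
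So multiplying the output by $\ell$ costs one order of integration. Fix a fraction $p/q$ from the list. Starting from $p$ fills, we obtain for $0\le e\le5q$ a matrix $U_e$ over $\mathcal A_{c-1-e}\subseteq\mathcal A_4$ such that, for all $\ell\ge0$,
$$U_e\,\mathbf f_{c\ell,\ell}=\ell^e\,\mathbf f_{c(\ell+p),\ell+p}.$$

A *drain* is one guarded lowering followed by four repetitions of raising and then lowering. It sends $\mathbf f_{m,j}$ to $j\,\mathbf f_{m+4,j-1}$, read as zero for $j=0$. Its entries lie in $\mathcal A_4$ and have degree at most 5 in $\mu$. So $q$ successive drains have the form $\sum_{e=0}^{5q}\mu^eD_e$, where $\mu$ is the initial value and each $D_e$ is over $\mathcal A_4$.

On a pair of registers, called source and target, define
$$\mathrm{Move}=\sum_{e=0}^{5q}\big((c+4)q/p\big)^e\,D_e\otimes U_e.$$
We claim that for $\nu,h\ge0$,
$$\mathrm{Move}^h(\mathbf f_{c\nu,\nu}\otimes\mathbf f_{0,0})=\frac{\nu!}{(\nu-qh)!}\;\mathbf f_{c\nu+4qh,\,\nu-qh}\otimes\mathbf f_{cph,\,ph} \tag{6}$$
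if $qh\le\nu$, and that the result is zero otherwise. After $h$ moves, the source has $\mu=(c+4)qh$ and the target has $\ell=ph$. Thus $\mu=(c+4)(q/p)\ell$, and the target supplies exactly the powers of $\mu$ needed for the next $q$ drains. This proves (6) by induction.

Let $\Theta=\mathrm{diag}(TI,0)$ and $\mathrm{Last}=(\Theta\otimes\mathrm{Id})\,\mathrm{Move}$. A *phase* of length $h\ge1$ applies Move $h-1$ times and then applies Last. Note that $\mathbf f_{0,0}=(1,0)^{\mathsf T}$. By (2) and (6), a phase sends $\mathbf f_{c\nu,\nu}\otimes\mathbf f_{0,0}$ to zero unless $qh=\nu$. If $qh=\nu$, the result is a positive multiple of $\mathbf f_{0,0}\otimes\mathbf f_{c\nu',\nu'}$, where $\nu'=\nu p/q$.

**Step 4: The program.** The matrix $J=\mathrm{diag}(24\,TI^4,0)$ fixes $\mathbf f_{0,0}$. Define three more operations:

- Load applies $\nu_0$ fills to the source and $J$ to the target.
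- Flush applies $\mathrm{diag}(I^4,0)$ to the source and $J$ to the target.
- End is $(\Theta\otimes\mathrm{Id})\,\mathrm{Flush}$.

Consider the words consisting of Load, any number of phases, any number of Flush operations, and End. Source and target exchange roles after each phase. We impose two conditions.

1. A phase of length $h$ for $p_i/q_i$ is allowed only if none of $q_1,\dots,q_{i-1}$ divides $q_ih$. Its output is $p_ih$.
2. The last output, or $\nu_0$ if there is no phase, is divisible by no denominator in the list.

These conditions depend only on phase lengths modulo $\prod_iq_i$. So the words are recognized by a deterministic finite automaton whose accepting state is entered only by End and has no outgoing edge.

Apply such a word to $\mathbf f_{0,0}\otimes\mathbf f_{0,0}$ and read component $(1,1)$, which is a constant. By Step 3, it is zero unless the phases follow a halting FRACTRAN computation. In that case (2) shows that it is nonnegative, and positive if there are enough Flush operations.

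Each operation is a finite sum of tensor products of $2\times2$ matrices with entries in $\mathcal A_4$ or $T\mathcal A_4$. Take as nodes the pairs consisting of an automaton state and a component index in $\{1,2\}^2$. For each automaton transition, create one edge for each tensor summand and each pair of nonzero matrix entries. Use component $(1,1)$ at the start and final nodes. In this register program, $\mathrm{val}_n$ is the sum of the constants above over all accepted words of length $n$. ∎

### Proof of Lemma 8

The two registers will be offsets from a sequence of reference times. The reference times drift, and the first step removes the effect of that drift exactly. The value of $s$ is chosen in Step 3.

**Step 1: A cancellation identity.** Let
$$h(\delta)=(u-\delta)^2(v-\delta)^2\big(uv+\delta(2u+2v-suv)\big).$$
Then $h(0)=u^3v^3$ and $h'(0)=-su^3v^3$. So $h'+sh$ is divisible by $\delta$, as well as by $u-\delta$ and $v-\delta$. Define a polynomial $W_s(\delta,u,v)$, with coefficients in $\mathbb Q[s]$, by
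$$-(h'+sh)=\delta(u-\delta)(v-\delta)\,W_s.$$
For all real $u,v$,
$$\int_{\mathbb R} e^{s\delta}\,\delta_+(u-\delta)_+(v-\delta)_+\,W_s(\delta,u,v)\,d\delta=u_+^3v_+^3. \tag{7}$$
For $u,v>0$, this follows by integrating $-(e^{s\delta}h)'$ from 0 to $\min(u,v)$. Otherwise both sides vanish.

**Step 2: The weight of a path.** Every $B\in\mathcal A_4$ has a rational polynomial $P$ such that
$$(Bf)(x')=\int_0^1P(x',x)(x'-x)_+^3f(x)\,dx,\qquad 0\le x'\le1.$$
For $TB$, replace $x'$ by 1.

Fix a start-to-final path with $n$ edges. Let $P_k,P'_k$ be the polynomials for its operators $O_k,O'_k$. Put $x_k^+=x_{k+1}$ if $O_k$ is plain, and $x_k^+=1$ if it is a test. Define $y_k^+$ from $O'_k$ in the same way. With $u_k=x_k^+-x_k$ and $v_k=y_k^+-y_k$, the value of the path is
$$\int_{(0,1)^{2n}}\prod_{k=1}^nP_k(x_k^+,x_k)\,P'_k(y_k^+,y_k)\,(u_k)_+^3(v_k)_+^3\;dx\,dy. \tag{8}$$

Now choose $3n+2$ times, which we call *marks*:
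$$r<\rho_0<\rho_1<\dots<\rho_{n+1}<t,\qquad a_k,b_k\in(\rho_k,\rho_{k+1})\quad(1\le k\le n).$$
Call $[\rho_k,\rho_{k+1})$ round $k$, and set
$$x_k=a_k-\rho_k,\qquad y_k=b_k-\rho_k,\qquad \delta_k=1-(\rho_{k+1}-\rho_k).$$
The random weight $\Omega$ is the initial factor
$$(1-z_0(\rho_0))\,z_0(\rho_1)\,z_1(a_1)\,z_2(b_1)$$
multiplied by the following factors for each $k=1,\dots,n$:

- A 0-clock with profile $(1-\tau)_+$, evaluated at $(\rho_k,\rho_{k+1})$.
- If $O_k$ is plain, a 1-clock with profile $(\tau-1)_+$, evaluated at $(a_k,a_{k+1})$.
- If $O_k$ is a test, the positive factor $u_k-\delta_k=\rho_{k+1}-a_k$. If also $k<n$, a 1-clock with profile 1, evaluated at $(a_k,a_{k+1})$.
- The corresponding factors for $O'_k$, using 2-clocks, $b_k$ and $v_k$.
- The polynomial $P_k(x_k^+,x_k)\,P'_k(y_k^+,y_k)\,W_s(\delta_k,u_k,v_k)$.

**Step 3: Summing the weights with one matrix table.** Expand the polynomial factors of round $k$ into monomials in $\delta_k,x_k,y_k,x_{k+1},y_{k+1}$, with coefficients in $\mathbb Q[s]$. Also split the domain according to the order of $a_k$ and $b_k$. A power of any of these variables is a deterministic kernel between two marks. So each resulting term consists of coefficients, the initial factor, and kernels running from one mark to a later mark.

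These terms, over all program paths, correspond bijectively to the start-to-finish walks in a finite graph that takes one edge per mark. For $1\le k\le n$, the edge at $\rho_k$ chooses the $k$th program edge, a monomial, and the order of $a_k,b_k$. It carries the monomial's coefficient. The four indicators in the initial factor are carried by the edges at their marks. A node records the choices for the current round, those for the previous round if there is one, and the position within the round. Extra nodes represent the times before $\rho_0$, between $\rho_0$ and $\rho_1$, and after $\rho_{n+1}$. Each node determines the finite list of kernels that have started but not ended.

Assign to each node the tensor product of the vector spaces of these kernels, and take the direct sum over nodes. The start and finish nodes have one-dimensional spaces, which we index by 1 and $d$.

Let $A_0(z)$ act on each summand as the Kronecker sum of its kernels' tables. For an edge $e$, let $B_e(z)$ map its source summand to its target summand as follows. It contracts each ending kernel with its $\beta(z)$, inserts $\alpha(z)$ for each starting kernel, and multiplies by the factors carried by $e$. It is zero on the other summands.

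The table $A_0$ does not depend on $s$. Choose $s=\|A_0\|+3$, and then a rational $\eta>0$ with $\eta\sum_e\|B_e\|\le1$. Put $A=A_0+\eta\sum_eB_e$, so that $\|A\|\le s-2$.

On each summand, $\Phi_{A_0}$ is the tensor product of the running kernels' propagators. Iterating the variation of constants formula therefore gives
$$\Phi_A(r,t)_{1d}=\sum_{n\ge1}\eta^{3n+2}\sum_{\text{paths with }n\text{ edges}}\int\Omega\;d(\text{marks}). \tag{9}$$
The same expansion with absolute values is at most $e^{(s-2)(t-r)}$. This justifies all the exchanges of sums, integrals and expectations below, and gives absolute convergence in (1). If $E_0$ never occurs, the initial factor vanishes, and so does (9).

**Step 4: Taking the expectation.** Put
$$\chi(\rho_0,\rho_1)=\mathbb E\big[(1-z_0(\rho_0))\,z_0(\rho_1)\big]\ge0.$$
This is positive when $\rho_0>0$ and $\rho_1>\rho_0+1$. It vanishes unless $\rho_1>1$, since an occurrence of $E_0$ must have expired by time $\rho_1$. Wherever $\chi\ne0$, we thus have $\mathbb Ez_1(a_1)=\mathbb Ez_2(b_1)=e^{-1}$.

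For a plain $O_k$, we have $a_{k+1}-a_k-1=u_k-\delta_k$, and similarly for $O'_k$. Independence of the labels and Lemma 5 give
$$\mathbb E\,\Omega=e^{-2}\chi(\rho_0,\rho_1)\prod_{k=1}^n(\delta_k)_+(u_k-\delta_k)_+(v_k-\delta_k)_+\,P_k\,P'_k\,W_s(\delta_k,u_k,v_k).$$
Integrating $e^{-s(t-r)}$ over $t>\rho_{n+1}$ contributes the factor
$$s^{-1}e^{-s(\rho_1-r)}\,e^{-sn}\prod_ke^{s\delta_k}.$$

Change variables from the marks to $\rho_0,\rho_1$ and the triples $(x_k,y_k,\delta_k)$. The Jacobian has absolute value 1. The order constraints within rounds become $0<x_k,y_k<1-\delta_k$.

The integrand vanishes unless $0<\delta_k<\min(u_k,v_k)$ for all $k$. On that set, the order constraints are equivalent to requiring all $x_k,y_k\in(0,1)$. One direction follows from $\delta_k>0$. For the other, $x_k+\delta_k<x_k^+\le1$, and likewise for $y_k$.

We may therefore integrate out each $\delta_k$ by (7), which leaves exactly (8). Summing over paths proves (1), with $\theta=\eta^3e^{-s}$ and
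$$C_r=\frac{\eta^2}{e^2s}\iint_{r<\rho_0<\rho_1}e^{-s(\rho_1-r)}\chi(\rho_0,\rho_1)\,d\rho_0\,d\rho_1>0.\qquad∎$$

### Proof of Lemma 9

Give $X$ the values $(i,\epsilon)$, with $1\le i\le d$ and $\epsilon=\pm1$. From $(i,\epsilon)$, superpose the following jumps, ignoring any that leave the state unchanged:

1. to $(j,\epsilon\operatorname{sgn}A_{ij}(z))$ at rate $|A_{ij}(z)|$, for each $j$ with $A_{ij}(z)\ne0$;
2. to $(i,-\epsilon)$ at rate $\frac12\big(s-2-\sum_j|A_{ij}(z)|\big)$;
3. to each of the $2d$ states at rate $1/(2d)$;
4. to $(1,+1)$ at rate 1.

All rates are rational and nonnegative, and type 3 makes every total transition rate positive. Let $X_0$ be uniform.

Conditional on the events, define the row vector $w(t)$ by
$$w_i(t)=P(X_t=(i,+1))-P(X_t=(i,-1)).$$
In the forward equation for $w$, types 1 and 2 together contribute $wA-(s-2)w$. Type 3 contributes $-w$. Type 4 contributes $\mathbf e_1-w$, where $\mathbf e_1$ is the first unit vector. Since $w(0)=0$,
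$$w_d(t)=\int_0^te^{-s(t-r)}\Phi_A(r,t)_{1d}\,dr.$$
The process $z$ is stationary from time 1 onward, and the integrand is at most $e^{-2(t-r)}$ in absolute value. So $\mathbb Ew_d(t)$ converges to the integral in the lemma.

Let $\xi(d,\pm1)=\pm1$, and let $\xi=0$ on the other states. Give $Y$ the rate $2+\xi(X)$ from 0 to 1 and the rate $2-\xi(X)$ from 1 to 0. Start it at 0. Then
$$\frac{d}{dt}P(Y_t=1)=2+\mathbb Ew_d(t)-4P(Y_t=1),$$
which gives the claimed limit. The argument applies to any constant event rates, including zero. ∎

### Proof of Corollary 12

Take $A$ and $s$ from Lemmas 7 and 8. Run $X$ from $(1,+1)$ using only jumps of types 1 and 2 above. Then
$$\mathbb E\,\xi(X_t)=e^{-(s-2)t}\,\mathbb E\,\Phi_A(0,t)_{1d}.$$
Stop at an independent exponential time of rate 2, and accept with probability $(1+\xi(X))/2$. By (1) with $r=0$, the acceptance probability is $\frac12+C_0\sum_n\theta^n\mathrm{val}_n$. It exceeds 1/2 if the instance halts, and equals 1/2 otherwise.

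We generate this experiment from independent Poisson streams of letters:

- one letter of rate 1 for each event label;
- two stopping letters, each of rate 1;
- one letter for each triple $(z,x,x')$ for which the jump $x\to x'$ has positive rate under $z$, with that rate.

The merged stream has independent, identically distributed letters and exponential gaps of a common rate. It is therefore produced by a finite continuous time Markov chain whose states are the letters.

A deterministic timed automaton stores $X$ and one bit per label, recording whether that label has occurred. It resets clock $i$ on letter $E_i$. Then $z_i=1$ exactly when the bit is unset or clock $i$ exceeds 1. On letter $(z,x,x')$, it performs the jump if the current indicators and state are $z$ and $x$, and otherwise does nothing. On the first kind of stopping letter it accepts if $\xi(X)\ge0$, and on the second it accepts if $\xi(X)=1$. Otherwise a stopping letter leads to a rejecting sink. This reproduces the acceptance probability with three clocks.

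Finally, give every location an exponential delay with the total letter rate. Give each edge an integer weight proportional to the rate of its letter. Exactly one edge per letter is enabled at every clock valuation. The result is a stochastic timed automaton without players that has the same reachability probability. ∎
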